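\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}

\title{Obvious and strongly obvious dominance of top trading cycles with arbitrary capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed priority top trading cycles rules when objects may have several copies, as in school choice. Preferences and priorities are strict, and the results hold both with and without outside options. Such a rule has a strongly obviously strategy-proof implementation if and only if, in every residual market with at least three options, some agent is guaranteed every remaining object. One move per agent then suffices. We also characterize obviously strategy-proof implementability. The acyclicity condition known for unit capacities extends to a characterization of it exactly when there are at most three objects or at most one object has several copies. For general capacities, both kinds of implementability are coNP-complete to decide.
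\end{abstract}

\section{Introduction}

We consider the problem of assigning indivisible objects without money when each agent needs at most one object and each object has a \textit{capacity}, that is, a number of identical copies. Schools have many seats, dormitories have many rooms, and hospitals have many positions.

\textit{Fixed priority top trading cycles (FPTTC) rules} \citep{papai,as03} are a standard solution. Each object ranks the agents, and the agent at the top of its ranking may take a copy or trade it away. These rules are strategy-proof and Pareto efficient. Seeing that they are strategy-proof, however, requires reasoning case by case about the reports of others.

\textit{Obvious strategy-proofness (OSP)} \citep{li} removes this requirement: at each of her moves, an agent's worst outcome from truthful play must be at least as good as her best outcome from deviating. \textit{Strongly obvious strategy-proofness (SOSP)} \citep{pt} takes the worst case over her own later moves as well. \textit{Simple strategy-proofness} \citep{mandal} asks for an OSP mechanism in which nobody moves twice.

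\subsection{Our motivation and contribution}

Building on \citet{troyan} and \citet{mra,mrb}, \citet{mandal} determines which FPTTC rules meet each standard when every object has \textit{one} copy. OSP amounts to an acyclicity condition. SOSP and simple strategy-proofness leave only serial dictatorships, apart from some freedom over the last two objects when there are no outside options.

These results do not cover several copies. If copies are treated as separate objects, preferences must rank them consecutively, and the characterizations no longer apply. Indeed, Example \ref{ex:leader} gives a simply strategy-proof rule under which three different agents own objects, which with unit capacities would rule out even OSP. We therefore ask: \textit{Which FPTTC rules meet these standards when capacities are arbitrary?} Our answers hold both with and without outside options.

Our main result concerns SOSP. Call an agent \textit{secure} at an object if her priority rank among the remaining agents does not exceed the number of remaining copies. Call her a \textit{leader} if she is secure at every remaining object. An FPTTC rule is SOSP-implementable if and only if every residual market with at least three options has a leader, and this is also equivalent to simple strategy-proofness (Theorem \ref{thm:sosp}). The condition involves only priorities and capacities. Theorems 5.1, 5.3 and 6.1 of \citet{mandal} are its unit-capacity case.

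Next, an FPTTC rule is OSP-implementable if and only if it has no \textit{contest} (Theorem \ref{thm:osp}). This condition makes no reference to game trees, but it does refer to outcomes of the rule. We derive two explicit results from it. Acyclicity, extended to capacities, characterizes OSP exactly for the capacity vectors with at most three objects or at most one capacity above one (Theorem \ref{thm:acyclic}). With at least four objects of common capacity $\kappa$, all priority structures give OSP-implementable rules if and only if there are at most $2\kappa$ agents (Theorem \ref{thm:equal}).

Finally, \citet{mandal} seeks conditions that a designer can check easily. With general capacities, each of the three standards is coNP-complete to decide (Theorem \ref{thm:hard}). Hence no characterization can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Additional related literature}

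\citet{pt} describe general OSP mechanisms without transfers as games of clinching and passing, and show that SOSP mechanisms essentially give each agent one choice that matters to her. Our arguments about the first informative move follow their logic; see also \citet{bg}. \citet{gl} show that a rule with finitely many types is OSP-implementable exactly when every non-singleton product set of profiles admits an obvious query. Theorem \ref{thm:osp} uses their greedy idea, and shows that for FPTTC rules it suffices to examine sets described by first choices. They also prove coNP-completeness for rules given by arbitrary circuits, whereas our input is a priority table with capacities. \citet{ag} and \citet{thomas} study OSP for one-to-one deferred acceptance.

Cycle conditions that account for capacities go back to \citet{ergin} and \citet{kesten}, and guaranteed seats are central to \citet{morrill}. Our SOSP mechanism adapts the ``you request my house--I get your turn'' procedure of \citet{as99}.

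\subsection{Organization of the paper}

Sections \ref{sec:prelim} and \ref{sec:ttc} set up the model and the rules. Section \ref{sec:osp} treats OSP, Section \ref{sec:sosp} treats SOSP and simple strategy-proofness, and Section \ref{sec:hard} treats complexity. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions and notations}

There is a set $N$ of $n\ge1$ agents and a set $A$ of $m\ge1$ objects. Object $a$ has an integer \textbf{\textit{capacity}} $q_a\ge1$ and a \textbf{\textit{priority}} $\succ_a$, which is a strict linear order on $N$. An \textbf{\textit{allocation}} gives each agent an object or the outside option $a_0$, and gives each object $a$ to at most $q_a$ agents.

A \textbf{\textit{preference}} $P_i$ is a strict linear order on $A\cup\{a_0\}$, with weak part $R_i$. We write $\tau(P_i,B)$ for the best element of a set $B$, and $\tau(P_i)$ for the first choice.

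\subsection{Types of domains}

In the \textbf{model with outside options}, all preferences are admissible, and we put $\Omega=A\cup\{a_0\}$. In the \textbf{model without outside options}, the admissible preferences are those that rank $a_0$ last, and we put $\Omega=A$. The elements of $\Omega$ are called \textbf{\textit{options}}; they can be ranked in any order. Every statement applies to each model unless one is specified, and all profiles $P=(P_i)_{i\in N}$ are admissible.

\subsection{Assignment rules and their properties}

An \textbf{\textit{assignment rule}} $f$ maps profiles to allocations. It is \textbf{\textit{non-bossy}} if $f_i(P)=f_i(P_i',P_{-i})$ implies $f(P)=f(P_i',P_{-i})$.

We use the definitions of \citet{mandal}. A \textbf{\textit{mechanism}} is a finite rooted tree. Each node carries a non-empty product set of profiles, said to \textit{pass through} it, and the root carries all profiles. At each non-terminal node one agent moves, and the outgoing edges partition her current set of preferences. Two of her preferences \textit{diverge} there if they follow different edges. Each leaf carries an allocation. The mechanism implements $f$ if every profile $P$ ends at a leaf carrying $f(P)$.

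\begin{definition}
Consider a mechanism implementing $f$. Let $v$ range over its non-terminal nodes, let $i$ move at $v$, and let $P,P',\tilde P$ range over the profiles passing through $v$. The mechanism is
\begin{enumerate}[(i)]
\item \textbf{\textit{OSP}} if $f_i(P)\,R_i\,f_i(\tilde P)$ whenever $P_i$ and $\tilde P_i$ diverge at $v$;
\item \textbf{\textit{SOSP}} if $f_i(P')\,R_i\,f_i(\tilde P)$ whenever $P_i$ diverges at $v$ from $\tilde P_i$ but not from $P_i'$;
\item \textbf{\textit{simple}} if no agent moves twice on a path from the root.
\end{enumerate}
A rule is \textbf{\textit{OSP-implementable}}, \textbf{\textit{SOSP-implementable}}, or \textbf{\textit{simply strategy-proof}} if it is implemented by an OSP, an SOSP, or a simple OSP mechanism, respectively.
\end{definition}

Suppose $f$ is not constant on a product set $\D$ of profiles. Any mechanism implementing $f$ then has a node through which all of $\D$ passes and at which two of the mover's preferences in $\D$ diverge. We call it the \textbf{\textit{first split}} of $\D$.

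\section{Fixed priority top trading cycles rules with capacities}\label{sec:ttc}

A \textbf{\textit{market}} $M=(S,r)$ consists of a set $S\subseteq N$ of remaining agents and numbers $0\le r_a\le q_a$ of remaining copies. Its \textit{available} objects and options are
\[
A(M)=\{a\in A: r_a>0\},\qquad \Omega(M)=A(M)\cup(\Omega\setminus A).
\]
The \textbf{\textit{owner}} of $a\in A(M)$ is the highest member of $S$ under $\succ_a$. Let $Q_a(M)$ consist of the $\min\{r_a,|S|\}$ highest members of $S$ under $\succ_a$. These agents are \textbf{\textit{secure}} at $a$.

Given a profile, each remaining agent points to her favorite element of $A(M)\cup\{a_0\}$, and each available object points to its owner. A \textit{cycle} is a directed cycle of pointers, or a single agent pointing to $a_0$. When a cycle is \textit{cleared}, each of its agents leaves with a copy of what she points to. The \textbf{\textit{FPTTC rule}} starts from $(N,q)$ and clears cycles until no agent remains. From now on, $f$ denotes this rule.

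The next lemma collects standard facts. The description in part (b) appears in \citet{ght}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item The outcome does not depend on the order in which cycles are cleared.
\item Fix $i$ and $P_{-i}$, and clear cycles avoiding $i$ for as long as possible. Call the objects still available, together with $a_0$, the \textbf{menu} of $i$. Agent $i$ receives her favorite element of the menu. Moreover, $f$ is non-bossy.
\item If $i$ is secure at $a$ at some stage, she stays secure at $a$ until she leaves. In particular, $a$ is in her menu.
\item If each object $a$ is the first choice of at most $q_a$ agents, everybody receives her first choice.
\end{enumerate}
\end{lemma}

The markets that can arise have a description free of preferences.

\begin{definition}
A market $(S,r)$ with $S\neq\emptyset$ is \textbf{\textit{residual}} if there is a map $\nu:N\setminus S\to\Omega$, called a \textit{witness}, such that for every $a\in A$ the set $\nu^{-1}(a)$ has $q_a-r_a$ members, each ranked above all of $S$ by $\succ_a$.
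\end{definition}

\begin{lemma}\label{lem:residual}
\begin{enumerate}[(a)]
\item A market reached by clearing cycles is residual if it has an agent and an available object.
\item If $(S,r)$ has witness $\nu$ and each $j\notin S$ ranks $\nu(j)$ first, then $(S,r)$ can be reached by clearing cycles, whatever the preferences in $S$.
\item An agent among the $q_a$ highest under $\succ_a$ is secure at $a$ in every residual market containing her.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

\begin{example}\label{ex:three}
Let there be three agents and three objects of capacity two. Listed from highest to lowest, the priorities are
\[
a_1:\ 1,2,3;\qquad a_2:\ 2,1,3;\qquad a_3:\ 3,1,2.
\]
Take $S=\{2,3\}$. The market $(S,r)$ is residual in both models for $r=(1,2,2)$, only with outside options for $r=(2,2,2)$, and in neither model for $r=(2,1,2)$. \hfill$\Diamond$
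\end{example}

\section{OSP-implementability of FPTTC rules}\label{sec:osp}

\subsection{Results for arbitrary capacities}

The obstacle to OSP is a group of agents each of whom may get, and may miss, each first choice she might have.

\begin{definition}
Take a non-empty set $C\subseteq N$, a non-empty set $T_i\subseteq A$ for each $i\in C$, and a preference $\bar P_j$ for each $j\notin C$. Let $\D$ be the set of profiles with $\tau(P_i)\in T_i$ for $i\in C$ and $P_j=\bar P_j$ for $j\notin C$. These data form a \textbf{\textit{contest}} if, for all $i\in C$ and $a\in T_i$, there are $P,P'\in\D$ with
\[
\tau(P_i)=\tau(P'_i)=a,\qquad f_i(P)=a,\qquad f_i(P')\neq a.
\]
\end{definition}

\begin{theorem}\label{thm:osp}
An FPTTC rule is OSP-implementable if and only if it has no contest.
\end{theorem}

The theorem yields two sufficient conditions. The first extends the dual ownership property of \citet{mra}. The second places no restriction on priorities.

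\begin{proposition}\label{prop:suff}
An FPTTC rule is OSP-implementable if either of the following holds.
\begin{enumerate}[(a)]
\item Every residual market has agents $x$ and $y$, possibly equal, such that $x$ is secure at every available object that $y$ does not own.
\item $n\le 2q_a$ for every $a\in A$.
\end{enumerate}
\end{proposition}

The proofs are in Appendices \ref{app:osp} and \ref{app:suff}.

\subsection{Relation with acyclicity}

\begin{definition}
A \textbf{\textit{priority cycle}} consists of a residual market $M$ and three available objects whose sets $Q_a(M)$ are pairwise disjoint. An FPTTC rule is \textbf{\textit{acyclic}} if it has no priority cycle.
\end{definition}

With unit capacities, this is the acyclicity of \citet{mandal} in the model without outside options. In the model with outside options it is the condition of \citet{troyan}, which \citet{mandal} calls strong acyclicity. Parts (a) and (b) below therefore contain Corollaries 4.1 and 4.2 of \citet{mandal}.

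\begin{theorem}\label{thm:acyclic}
\begin{enumerate}[(a)]
\item Every OSP-implementable FPTTC rule is acyclic.
\item If $m\le3$, or if at most one capacity exceeds one, then every acyclic FPTTC rule is OSP-implementable.
\item For every other capacity vector, there are a set of agents and priorities whose FPTTC rule is acyclic but not OSP-implementable.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:acyclic}.

\subsection{Results for equal capacities}

With equal capacities we can say exactly when OSP leaves the designer free to choose any priorities.

\begin{theorem}\label{thm:equal}
Fix $n$ and $m$, and let every object have capacity $\kappa$. The FPTTC rule is OSP-implementable for all priorities if and only if
\[
m\le2,\qquad\text{or}\qquad m=3\text{ and }n<3\kappa,\qquad\text{or}\qquad m\ge4\text{ and }n\le2\kappa.
\]
\end{theorem}

The proof is in Appendix \ref{app:equal}.

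\section{SOSP-implementability and simple strategy-proofness}\label{sec:sosp}

\begin{definition}
A \textbf{\textit{leader}} of a market is a remaining agent who is secure at every available object.
\end{definition}

\begin{theorem}\label{thm:sosp}
For an FPTTC rule with arbitrary capacities, the following are equivalent.
\begin{enumerate}[(i)]
\item The rule is simply strategy-proof.
\item The rule is SOSP-implementable.
\item Every residual market $M$ with $|\Omega(M)|\ge3$ has a leader.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sosp}. A leader need not own anything. What matters is that no object runs out while she remains. Once she names an object, its owner can therefore also be offered a free choice, and the turn passes on in this way until the leader leaves.

\begin{remark}
With unit capacities, a leader owns all available objects. Without outside options, (iii) then requires a single owner whenever three or more objects remain, which gives the weak serial dictatorships of \citet{mandal}. With outside options, every market $(\{i,j\},q)$ is residual. Condition (iii) then forces all priorities to agree, which gives the serial dictatorships.
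\end{remark}

\begin{example}\label{ex:leader}
In Example \ref{ex:three}, agent $1$ is a leader of every residual market containing her. If $S=\{2,3\}$, at most one object has lost a copy. Its owner is a leader, and if there is no such object both agents are. Markets with one agent always have a leader. So the rule is simply strategy-proof, although the initial market has three owners. It is not a serial dictatorship: agent $3$ misses $a_2$ when all rank $a_2$ first, and agent $2$ misses $a_3$ when all rank $a_3$ first. \hfill$\Diamond$
\end{example}

\begin{corollary}\label{cor:sosp}
Fix $n$ and $q$, and suppose $|\Omega|\ge3$. The FPTTC rule is SOSP-implementable for all priorities if and only if $\sum_{a\in A}\max\{n-q_a,0\}<n$.
\end{corollary}

\begin{proof}
If the sum is at least $n$, choose priorities so that each agent is outside the $q_a$ highest positions at some object $a$. The initial market then has no leader.

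Conversely, let a residual market $(S,r)$ have no leader. Let $B$ be the set of available objects at which some member of $S$ is insecure. Owners are secure, so $|B|\ge2$. With $u=n-|S|$, we have $\sum_{a\in B}(q_a-r_a)\le u$. Hence
\[
n-u\le\sum_{a\in B}(|S|-r_a)\le\sum_{a\in B}(n-q_a)-|B|u+u\le\sum_{a\in B}(n-q_a)-u,
\]
and the sum in the statement is at least $n$.
\end{proof}

\section{Complexity of checking implementability}\label{sec:hard}

\begin{theorem}\label{thm:hard}
In each model, given the priorities and capacities, it is coNP-complete to decide whether the FPTTC rule is OSP-implementable. The same holds for SOSP-implementability and for simple strategy-proofness.
\end{theorem}

The proof is in Appendix \ref{app:hard}. By contrast, with unit capacities and outside options, all three questions are settled by inspecting pairs or triples of agents and objects.

\appendix

\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:residual}}\label{app:lemmas}

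\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) Distinct cycles share no agent and no object. Clearing one leaves the other a cycle, and clearing both has the same effect in either order. The claim follows by induction on the number of remaining agents.

(b) When no cycle avoids $i$, the pointers from every available object lead to $i$. Whatever she points to, she closes a cycle and receives it. That cycle, and the rest of the run, depend on $P_i$ only through what she receives.

(c) Security means that fewer than $r_a$ remaining agents are above $i$ at $a$. A cycle avoiding $i$ uses a copy of $a$ only if it removes the owner of $a$, who is one of them.

(d) As long as all departures have been with first choices, the first choice of every remaining agent is available.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:residual}]
(a) Let $\nu(j)$ be the object that pointed to $j$ in her cycle, or $a_0$ if she left with $a_0$. Without outside options, the latter cannot happen while an object is available. This map is a witness.

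(b) Suppose that so far only agents $j\notin S$ have left, each with $\nu(j)$. Every remaining $j\notin S$ points to $\nu(j)$, which is $a_0$ or an object owned outside $S$. So there is a cycle avoiding $S$ until all such agents have left.

(c) At most $q_a-1$ agents are above her, and these include the $q_a-r_a$ members of $\nu^{-1}(a)$.
\end{proof}

\section{Proof of Theorem \ref{thm:osp}}\label{app:osp}

\textbf{\textit{(Only-if part)}} Suppose there are both a contest and an OSP mechanism. The mover $i$ at the first split of $\D$ belongs to $C$. Each $a\in T_i$ is in her menu for some $P_{-i}\in\D_{-i}$ and absent from it for another. Two preferences with first choice $a$ therefore cannot diverge there, since one could miss $a$ while the other obtains it.

So there are distinct $a,b\in T_i$ such that all preferences with first choice $a$ follow one edge and all those with first choice $b$ follow another. Let $P_i$ rank $a$ first and $b$ second, let $P'_i$ rank $b$ first, and take $P_{-i}\in\D_{-i}$ whose menu omits $a$.
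\begin{itemize}
\item If this menu contains $b$, then $P_i$ obtains $b$, while $P_i'$ misses $b$ at some profile of $\D$. This violates OSP for $P_i'$.
\item Otherwise, $P_i$ obtains something worse than $b$, while $P_i'$ obtains $b$ at some profile of $\D$. This violates OSP for $P_i$.
\end{itemize}

\noindent\textbf{\textit{(If part)}} In a contest, call $j\notin C$ \textit{fixed} if she receives $\tau(\bar P_j)$ throughout $\D$. Call her \textit{idle} if the model has no outside options and she receives $a_0$ throughout $\D$. A contest is \textit{normal} if every $j\notin C$ is fixed or idle. We prove a stronger statement.

\begin{claim}\label{claim:normal}
If $f$ has no normal contest, then it is OSP-implementable.
\end{claim}

\begin{proof}
We build a mechanism from the root. For each agent we keep sets $T_i\subseteq L_i\subseteq\Omega$, with $T_i\neq\emptyset$ unless $L_i=\emptyset$. Initially $T_i=L_i=\Omega$. Let
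\[
\V=\{P:\ \tau(P_i,L_i)\in T_i\text{ for all $i$ with }L_i\neq\emptyset\}.
\]
We maintain two properties: $\V$ contains all profiles passing through the current node, and
\begin{equation}\label{eq:inv}
f_i(P)\in L_i\cup\{a_0\}\quad\text{for all $i\in N$ and $P\in\V$.}
\end{equation}
Write $P_i^a$ for $P_i$ with $a$ moved to the top. Apply the following operations for as long as possible.

\medskip\noindent\textit{Deletion.} Suppose $a\in T_i$ and $i$ never receives $a$ on $\V$. Replace both $L_i$ and $T_i$ by $L_i\setminus\{a\}$, without asking a question.

The new set $\V'$ contains $\V$. If $P\in\V'$, then $(P_i^a,P_{-i})\in\V$, so $a$ is not in the menu of $i$ at $P_{-i}$. Lemma \ref{lem:basic}(b) gives $f(P)=f(P_i^a,P_{-i})$, and \eqref{eq:inv} is preserved. Since $a_0$ is in every menu, it is never deleted. Thus $a_0$ either belongs to $L_i$ or is ranked last, and \eqref{eq:inv} implies
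\begin{equation}\label{eq:best}
\tau(P_i,L_i)\ R_i\ f_i(\tilde P)\quad\text{for all $P,\tilde P\in\V$, whenever $L_i\neq\emptyset$.}
\end{equation}

\noindent\textit{Question.} Suppose $|T_i|\ge2$, $a\in T_i$, and $i$ receives $a$ at every $P\in\V$ with $\tau(P_i,L_i)=a$. Ask her whether $\tau(P_i,L_i)=a$. Replace $T_i$ by $\{a\}$ after ``yes'' and by $T_i\setminus\{a\}$ after ``no''. Omit an answer that no profile at the node gives.

Both properties are preserved, and the question satisfies OSP. A truthful ``yes'' yields $a$, and by \eqref{eq:best} no deviation does better. A truthful ``no'' yields at least $a$, because $(P_i^a,P_{-i})\in\V$ shows that $a$ is in her menu, while deviating yields exactly $a$.

\medskip
Each operation lowers $(\sum_i|L_i|,\sum_i|T_i|)$ lexicographically, so every branch stops. At that point, call $i$ \textit{settled} if $L_i=\emptyset$, or if $T_i=\{a\}$ and she receives $a$ throughout $\V$. If all agents are settled, $f$ is constant on $\V$ and we make the node a leaf. It remains to show that otherwise the set $C$ of unsettled agents gives a normal contest.

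Let $i\in C$ and $a\in T_i$. No deletion applies, so $i$ receives $a$ at some $P\in\V$, and hence also at $(P_i^a,P_{-i})\in\V$. No question applies and $i$ is unsettled, so she misses $a$ at some $P'\in\V$ with $\tau(P'_i,L_i)=a$. By \eqref{eq:best}, $a$ is then absent from her menu. In particular $a\neq a_0$.

For settled $j$, let $\bar P_j$ rank the element of $T_j$ first, or be arbitrary if $L_j=\emptyset$. The resulting set $\D$ lies in $\V$, so settled agents are fixed or idle. Any $P\in\V$ can be turned into a profile in $\D$, one agent at a time: replace $P_j$ by $\bar P_j$ if $j$ is settled, and move $\tau(P_j,L_j)$ to the top if $j\in C$. Each step stays in $\V$ and preserves the assignment of $j$. For $j\in C$, this is because \eqref{eq:best} shows that she already receives $\tau(P_j,L_j)$ whenever it is in her menu. By non-bossiness the allocation is unchanged. The profiles of the preceding paragraph thus yield the profiles required of a contest.
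\end{proof}

\section{Proof of Proposition \ref{prop:suff}}\label{app:suff}

Suppose $f$ is not OSP-implementable, and take a normal contest by Claim \ref{claim:normal}. At profiles in $\D$, fixed agents always point to their first choices. From the initial market, clear cycles consisting of fixed agents for as long as possible. The resulting market $M=(S,r)$ is reached at every profile in $\D$. We have $C\subseteq S$ and $T_i\subseteq A(M)$ for $i\in C$, so $M$ is residual.

By Lemma \ref{lem:basic}(c), an agent secure at some object in $M$ is not idle. In particular, no owner is idle. The pointers from a fixed agent $j\in S$ therefore lead to a member of $C$. Let $\rho(j)$ be the first one, and put $\rho(i)=i$ for $i\in C$. An object keeps its copies and its owner until that owner leaves, so the path from $j$ to $\rho(j)$ persists. Hence, in every continuation from $M$ at a profile in $\D$,
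\begin{equation}\label{eq:stay}
j\text{ remains for as long as }\rho(j)\text{ remains.}
\end{equation}

\noindent\textbf{\textsc{Case} 1}: Suppose (a) holds, with agents $x,y$ in $M$.

We may assume that $y$ owns an object, since otherwise any owner can replace her. We may also assume that $x$ is secure somewhere, since otherwise $y$ can replace her. Let $i=\rho(x)$ and $j=\rho(y)$.

By \eqref{eq:stay} and Lemma \ref{lem:basic}(c), every object at which $x$ is secure is in the menu of $i$ throughout $\D$. So $y$ owns every object in $T_i$, and $i$ remains for as long as $y$ does. Thus, while $j$ remains, so do $y$, $i$ and $x$, and no object of $A(M)$ runs out. Agent $j\in C$ then always receives her first choice, a contradiction.

\medskip\noindent\textbf{\textsc{Case} 2}: Suppose (b) holds.

Let $c_a$ be the number of fixed agents in $N$ with first choice $a$. Choose $a^*\in A(M)$ maximizing $c_a$ over $A(M)$. Let $o$ be its owner and let $i=\rho(o)$.

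Take a profile in $\D$ at which $i$ misses her first choice. Continue from $M$ until, for the first time, some remaining non-idle agent finds her first choice $b$ unavailable. Until then everybody leaves with her first choice, so $i$ still remains. We have $b\in A(M)$, and $b\neq a^*$ by \eqref{eq:stay}. At least $q_b+1$ non-idle agents rank $b$ first, and more than $r_b$ of them belong to $S$. Consider the following sets.
\begin{itemize}
\item $Z_1$ consists of $Q_b(M)$ and the agents outside $S$ who received $b$. It has $q_b$ members.
\item $Z_2$ consists of the fixed agents with first choice $a^*$. It has at least $c_b$ members.
\item $Z_3$ consists of the members of $C$ who rank $b$ first. It has at least $q_b+1-c_b$ members.
\end{itemize}
Clearly $Z_2\cap Z_3=\emptyset$. A member of $Q_b(M)$ has $b$ in her menu throughout $\D$, so $Z_1\cap Z_3=\emptyset$. Members of $Z_2\setminus S$ received $a^*$. Each $j\in Z_2\cap S$ has $\rho(j)=i$, so she remains after $b$ runs out and cannot belong to $Q_b(M)$. Hence $Z_1\cap Z_2=\emptyset$. It follows that $n\ge2q_b+1$, a contradiction. \qed

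\section{Proof of Theorem \ref{thm:acyclic}}\label{app:acyclic}

In a priority cycle, each of the three sets $Q_a(M)$ is a proper subset of $S$, so it has exactly $r_a$ members.

\medskip\noindent\textbf{\textit{Part (a).}} Take a priority cycle with witness $\nu$ and objects $a_1,a_2,a_3$. Let $i_h$ be the lowest member of $Q_{a_h}(M)$ under $\succ_{a_h}$. Let each $j\notin S$ rank $\nu(j)$ first, let the members of $Q_{a_h}(M)\setminus\{i_h\}$ rank $a_h$ first, and fix any preferences for the other agents outside $C=\{i_1,i_2,i_3\}$. Put $T_{i_h}=\{a_1,a_2,a_3\}\setminus\{a_h\}$.

We reach a market in which each $i_h$ owns the last copy of $a_h$. If $i_1$ ranks $a_2$ first, she obtains it when $i_2$ ranks $a_1$ first, and misses it when $i_2$ and $i_3$ trade with each other. By symmetry this is a contest, and Theorem \ref{thm:osp} applies.

\medskip\noindent\textbf{\textit{Part (b).}} We verify Proposition \ref{prop:suff}(a) in a residual market. If there are at most two owners, take them as $x$ and $y$. So suppose there are at least three.

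If $m=3$, two of the three sets $Q_a(M)$ share an agent $x$. Let $y$ own the third object.

Otherwise, every object except possibly one, say $g$, has capacity one. By acyclicity, the objects other than $g$ have at most two owners. They thus have exactly two, and $g$ is available. By acyclicity again, one of these two owners is secure at $g$. Take her as $x$ and the other as $y$.

\medskip\noindent\textbf{\textit{Part (c).}} Choose distinct objects $a,b,c,d$ with $q_c,q_d\ge2$. Take agents $1,\dots,5$ and disjoint sets $F_a,F_b,F_c,F_d$ of auxiliary agents, of sizes $q_a-1$, $q_b-1$, $q_c-2$, $q_d-2$. Consider two master lists, each followed by all auxiliary agents:
\[
\Lambda:\ 1,3,4,5,2;\qquad\qquad \Lambda':\ 2,3,4,5,1.
\]
Obtain $\succ_a$ from $\Lambda$ by promoting $F_a$ to the top. Obtain $\succ_c$ from $\Lambda$ by promoting $F_c$, followed by agent $3$. Obtain $\succ_b$ and $\succ_d$ from $\Lambda'$ in the same way, using $F_b$ and $F_d$. All other objects use $\Lambda$. Each object $e$ promotes at most $q_e-1$ agents.

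Suppose there is a priority cycle. Two of its objects, $e$ and $e'$, share a master list. Let $i$ and $i'$ be the lowest members of $Q_e(M)$ and $Q_{e'}(M)$, respectively. Then $i\succ_e i'$, and at least $(q_e-r_e)+(r_e-1)=q_e-1$ agents are above $i$ at $e$. So neither agent is promoted at $e$, and $i$ precedes $i'$ in the master list. By symmetry $i'$ precedes $i$, a contradiction. The rule is acyclic.

Now let each set $F_e$ rank $e$ first. These agents leave, and $a,b,c,d$ retain $1,1,2,2$ copies. Put
\[
T_1=\{b,d\},\quad T_2=\{a,c\},\quad T_3=\{a,b\},\quad T_4=T_5=\{c,d\}.
\]
The table shows the leading choices in three profiles, together with the outcomes.
\begin{center}
\begin{tabular}{ccccc|c}
\hline
Agent 1&Agent 2&Agent 3&Agent 4&Agent 5&Outcome\\ \hline
$b$&$a$&$a,d$&$c$&$c$&$(b,a,d,c,c)$\\
$d,a$&$c$&$b$&$d$&$d$&$(a,c,b,d,d)$\\
$b,c$&$c$&$b$&$c,d$&$c,d$&$(c,c,b,d,d)$\\ \hline
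\end{tabular}
\end{center}
The symmetry $1\leftrightarrow2$, $a\leftrightarrow b$, $c\leftrightarrow d$ gives three more. Across these six profiles, each agent $i$ both obtains and misses each first choice in $T_i$. This is a contest, so the rule is not OSP-implementable. \qed

\section{Proof of Theorem \ref{thm:equal}}\label{app:equal}

In a priority cycle, the three sets $Q_a(M)\cup\nu^{-1}(a)$ are disjoint and have $\kappa$ members each. Conversely, if $m\ge3$ and $n\ge3\kappa$, suitable priorities create a priority cycle in the initial market. Theorem \ref{thm:acyclic} thus settles the cases $m\le3$ and $\kappa=1$. Proposition \ref{prop:suff}(b) settles $n\le2\kappa$. It remains to construct a contest when $m\ge4$, $\kappa\ge2$ and $n\ge2\kappa+1$.

Write $\kappa=s+t$ with $s,t\ge1$ and $|s-t|\le1$. Let $C$ consist of an agent $0$ and four ordered groups $N_1,N_2,N_3,N_4$ of sizes $s,t,s,t$. All other agents are placed below $C$ in every priority, so they do not affect $C$. Take four objects $b_1,\dots,b_4$. With indices modulo $4$, and a bar denoting reversed order, let the priority of $b_h$ begin
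\[
N_h,\ \overline{N}_{h+1},\ 0,\ \overline{N}_{h+2},\ \overline{N}_{h+3}.
\]
Put $T_0=\{b_1,\dots,b_4\}$ and $T_i=\{b_{h+1},b_{h+2}\}$ for $i\in N_h$.

\medskip\noindent\textit{Every first choice can be obtained.} Let every $N_h$ rank $b_{h+1}$ first, or let every $N_h$ rank $b_{h+2}$ first. Whatever agent $0$ chooses, each object is the first choice of at most $\max\{s,t\}+1\le\kappa$ members of $C$. Lemma \ref{lem:basic}(d) applies.

\medskip\noindent\textit{Every first choice can be missed.} Rotating the indices only exchanges $s$ and $t$. So it suffices to treat agent $0$ at $b_1$, and the members of $N_1$.

For agent $0$, let $N_1,N_2,N_3,N_4$ rank $b_3,b_4,b_1,b_1$ first, respectively. Then $N_1$ trades with $N_3$, and next $N_2$ trades with $N_4$. This exhausts $b_1$.

Let $i$ be the $k$th member of $N_1$. Let $N_1^-$ and $N_1^+$ be the members before and after her. Let $N_3^-$ be the first $k-1$ members of $N_3$, and $N_3^+$ the other $s-k+1$. Let $N_2,N_3^-,N_3^+,N_4$ rank $b_3,b_1,b_4,b_2$ first, respectively. In the cycles below, a set stands for one of its remaining members. Note that $N_1^+$ is above $i$ at $b_2$, $b_3$ and $b_4$.

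\medskip\noindent\textbf{\textsc{Case} 1}: $N_1\cup\{0\}$ ranks $b_3$ first.

First $N_1^-$ trades with $N_3^-$. Then clear $t$ cycles
\[
b_2\to N_2\to b_3\to(N_3^+\to b_4\to)\ N_4\to b_2,
\]
omitting the bracket once $N_3^+$ is empty. Now $N_2$ and $N_4$ are gone. At most $s-k$ members of $N_3^+$ remain, and each trades with a member of $N_1^+$ who owns $b_4$. Finally, agent $0$ and the rest of $N_1^+$ take $b_3$ as its successive owners. The $\kappa$ copies of $b_3$ go to $(N_1\setminus\{i\})\cup N_2\cup\{0\}$.

\medskip\noindent\textbf{\textsc{Case} 2}: $N_1\cup\{0\}$ ranks $b_2$ first.

Since $k-1\le t$, we can clear $k-1$ cycles $b_1\to N_1^-\to b_2\to N_2\to b_3\to N_3^-\to b_1$. Then, until $N_2$ and $N_3^+$ are both empty, clear cycles
\[
b_2\to(N_2\to b_3\to)\ (N_3^+\to b_4\to)\ N_4\cup N_1^+\to b_2,
\]
omitting a bracket when its group is empty. Each such cycle removes one member of $N_4\cup N_1^+$ and one of each non-empty bracketed group. So $N_4$ lasts as long as $N_2$. Since $t+s-k\ge s-k+1$, the set $N_4\cup N_1^+$ lasts as long as $N_3^+$. These cycles therefore exist. Finally, agent $0$ and the rest of $N_4\cup N_1^+$ take $b_2$. Its $\kappa$ copies go to $(N_1\setminus\{i\})\cup N_4\cup\{0\}$.

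\medskip
In both cases $i$ misses her first choice. We have a contest, and Theorem \ref{thm:osp} completes the proof. \qed

\section{Proof of Theorem \ref{thm:sosp}}\label{app:sosp}

\textbf{\textit{(i) implies (ii).}} This is the argument of Proposition 6.1 in \citet{mandal}. In a simple mechanism, if $P$ and $P'$ pass through a node of $i$ and do not diverge there, then $f(P')=f(P_i,P'_{-i})$. So the OSP inequalities imply the SOSP inequalities.

\medskip\noindent\textbf{\textit{(ii) implies (iii).}} Suppose $f$ has an SOSP mechanism, and let $M=(S,r)$ be a residual market with witness $\nu$, with $|\Omega(M)|\ge3$, and without a leader.

Consider steps in which the owner of an object with at least two remaining copies leaves with one of them. Let $W$ be the set of agents who own an object in some market obtained from $M$ by zero or more such steps. All these markets have the same available objects, and everybody who leaves along the way is in $W$. Repeating the step at a single object $a$ shows that $Q_a(M)\subseteq W$.

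Define a product set $\D$ as follows. Each $j\notin S$ has one preference, which ranks $\nu(j)$ first. Each $j\in S\setminus W$ has one arbitrary preference. Members of $W$ have all admissible preferences. By Lemma \ref{lem:residual}(b), $M$ is reached throughout $\D$. Every $i\in W$ has two properties.

\begin{enumerate}[(A)]
\item \textit{For every $x\in\Omega(M)$, there is $P_{-i}\in\D_{-i}$ at which $i$ receives $x$ whenever $\tau(P_i,\Omega(M))=x$.}

Her menu lies in $A(M)\cup\{a_0\}$, so it suffices to put $x$ in it. This is automatic for $x=a_0$. Otherwise, take steps leading to a market $M'$ in which $i$ owns some object $a$, and let each departing agent rank first the object she takes. If the owner of $x$ in $M'$ is not $i$, she belongs to $W$, and we let her rank $a$ first. Then $i$ closes a cycle by pointing to $x$.

\item \textit{Some $c\in A(M)$ is absent from her menu at some $P_{-i}\in\D_{-i}$.}

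As $i$ is not a leader, $i\notin Q_c(M)$ for some $c\in A(M)$. Let the $r_c$ members of $Q_c(M)$ rank $c$ first.
\end{enumerate}

By (A), $f$ is not constant on $\D$. Let $i\in W$ move at its first split, and take $c$ from (B). Let $e$ be the edge followed by some preference with first choice $c$. Let $O$ be the set of assignments of $i$ at profiles in $\D$ that follow $e$. By (A) and (B), $O$ contains $c$ and some $y\neq c$.

Take any preference $\tilde P_i$ following another edge, and let $x=\tau(\tilde P_i,\Omega(M))$. By (A), $x$ is a possible outcome of leaving $e$. Since $y\in O$, SOSP implies $x\neq c$. As $\tilde P_i$ was arbitrary, all preferences with first choice $c$ follow $e$. Applying SOSP to one that ranks $x$ second gives $O\subseteq\{c,x\}$. Thus $x=y$ and $O=\{c,y\}$.

Consequently, every preference whose favorite in $\Omega(M)$ differs from $y$ follows $e$. Choose $x'\in\Omega(M)\setminus\{c,y\}$. By (A), $x'\in O$, a contradiction.

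\medskip\noindent\textbf{\textit{(iii) implies (i).}} We run the FPTTC procedure in phases. At the start of each phase, no remaining agent has moved. If no agent or no object remains, we stop and give $a_0$ to any remaining agents. Otherwise the current market $M$ is residual by Lemma \ref{lem:residual}(a).

\medskip\noindent\textbf{\textsc{Case} 1}: $M$ has a leader $x$.

To \textit{call} an agent is to ask her to name her favorite element of $\Omega(M)$. Call $x$. Then repeatedly follow the walk from $x$ in which each agent who has moved points to the option she named and each object points to its current owner. If the walk reaches an agent who has not moved, call her. Otherwise it ends in a cycle, which we clear. The phase ends when $x$ leaves.

By Lemma \ref{lem:basic}(c), no object runs out while $x$ remains. So the named options are the true pointers, and we clear only cycles of the FPTTC procedure.

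Every remaining agent who has moved lies on the walk from $x$. Indeed, calling an agent extends the walk, while clearing a cycle removes a final segment of its agents and leaves the links between the earlier ones intact. When $x$ leaves, the cycle contains all agents on the walk. Hence everybody called in the phase leaves during it, with exactly the option she named. Each of these moves satisfies OSP.

\medskip\noindent\textbf{\textsc{Case} 2}: $M$ has no leader.

At least two objects are available, since the owner of a sole object is a leader. By (iii), the model has no outside options and exactly two objects are available. We finish in one phase. Whenever a current owner has not moved, ask her to rank these two objects. When all current owners have moved, we know a cycle, and we clear it.

Suppose the mover owns $a$, and let $b$ be the other object. Her menu lies in $\{a,b,a_0\}$ and contains $a$. If she prefers $a$, she receives it, which is her best possible outcome. If she prefers $b$, she receives $b$ or $a$, whereas the other answer yields $a$. So the move satisfies OSP.

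\medskip
Nobody moves twice, and by Lemma \ref{lem:basic}(a) the mechanism implements $f$. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

By Theorem \ref{thm:sosp}, SOSP-implementability and simple strategy-proofness coincide. Their failure is certified by a residual market with at least three options and no leader, together with its witness. Failure of OSP is certified by a contest with at most $2nm$ profiles. Both certificates can be checked in polynomial time, so the problems are in coNP.

For hardness we reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete \citep{cook}. Both constructions below take polynomial time.

\subsection*{SOSP-implementability}

Take a formula with $k\ge1$ clauses and at least one variable. The agents are as follows.
\begin{itemize}
\item The set $Y$ has one agent per clause. Let $Y_\ell$ be the set of clauses containing the literal $\ell$.
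\item For each variable $v$, the set $X_v$ has $2k$ agents, called \textit{tokens}. Put $X=\bigcup_vX_v$ and $p=|X|$.
\item The sets $B_1$ and $B_2$ have $p+2$ agents each.
\end{itemize}
Put $H=B_1\cup B_2\cup Y$ and $\eta=|H|=2p+4+k$, so that $n=p+\eta$. The objects are given in the table. The order within each block is arbitrary.
\begin{center}
\begin{tabular}{l|l|l}
\hline
Object&Capacity&Priority\\ \hline
each literal $\ell$ of $v$&$\eta+2k-|Y_\ell|$&$X_v,\ B_1,\ X\setminus X_v,\ B_2,\ Y\setminus Y_\ell,\ Y_\ell$\\
$g_d$, for each $d\in B_1\cup B_2$&$\eta-1$&$B_1\setminus\{d\},\ X,\ B_2\setminus\{d\},\ Y,\ d$\\ \hline
\end{tabular}
\end{center}

\begin{claim}\label{claim:sat}
If the formula is satisfiable, there is a market $(H,r)$, residual in both models, with $r_a>k$ for all $a$. In it, each $i\in H$ is insecure at some object $b_i$, and these can be chosen so that no object equals $b_i$ for more than $k$ agents.
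\end{claim}

\begin{proof}
Let $\nu$ send $X_v$ to the true literal of $v$. Then $r_a\ge\eta-k>k$ for all $a$. A true literal $\ell$ retains $\eta-|Y_\ell|$ copies, so the members of $Y_\ell$ are insecure at it. For a clause $y$, let $b_y$ be one of its true literals. For $d\in B_1\cup B_2$, let $b_d=g_d$.
\end{proof}

\begin{claim}\label{claim:unsat}
If some residual market in the model with outside options has no leader, the formula is satisfiable.
\end{claim}

\begin{proof}
Let $(S,r)$ be such a market, with witness $\nu$. Let $\lambda_a$ count the agents $j\notin S$ with $\nu(j)\neq a$, and put
\[
\delta_a=|S|-r_a=n-q_a-\lambda_a.
\]
The insecure agents at an available object $a$ are the lowest $\max\{\delta_a,0\}$ members of $S$.

Every token is among the $2p+2\le q_a$ highest agents at every object $a$. By Lemma \ref{lem:residual}(c), a token in $S$ would be a leader. Hence $X\cap S=\emptyset$.

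Owners are secure, so at least two objects have $\delta_a>0$. Since $n-q_a\le p+1$ for every $a$, both have $\lambda_a\le p$. Every agent outside $S$ is counted by at least one of these two numbers, so $|N\setminus S|\le2p$. Thus at most $p$ members of $H$ are outside $S$, and $|B_1\cap S|\ge2$.

It follows from the priorities that $\nu$ sends tokens in $X_v$ only to literals of $v$ or to $a_0$, and sends no clause agent to an object. Also, it never sends $d$ to $g_d$. Let $u=|Y\setminus S|$, and let $s_\ell\le2k$ be the number of tokens sent to $\ell$. Then
\[
\delta_\ell\le|Y_\ell|-u-(2k-s_\ell),\qquad\qquad \delta_{g_d}\le1-u-\mathbf{1}[d\notin S].
\]
The first bound gives $\delta_\ell\le|Y_\ell\cap S|$. So only members of $Y_\ell$ can be insecure at $\ell$, and only if $s_\ell>k$. By the second bound, only $d$ can be insecure at $g_d$, and only if $u=0$.

A member of $B_1\cap S$ is insecure somewhere, so $u=0$. Every clause agent is therefore in $S$, and is insecure at a literal $\ell$ of her clause with $s_\ell>k$. Opposite literals cannot both have $s_\ell>k$. Making all such literals true satisfies the formula.
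\end{proof}

A market that is residual without outside options is also residual with them. By the two claims and Theorem \ref{thm:sosp}, in each model the rule is SOSP-implementable if and only if the formula is unsatisfiable.

\subsection*{OSP-implementability}

Call the agents and objects above \textit{old}. Add a set $E$ of $\sum_aq_a$ agents, where the sum is over old objects, and one further agent $w$. Append $E$, in a common order, and then $w$ to every old priority. Add an object $z$ of capacity one whose priority starts with $w$.

Suppose the formula is unsatisfiable, and take a residual market $(S,r)$ of the enlarged problem. If $S$ contains an old agent, the witness sends no new agent to an old object. Discard the new agents and replace $z$ by $a_0$ in the witness. This gives a residual market of the old problem with outside options, which has a leader $x$ by Claim \ref{claim:unsat}. She is secure at all available old objects in $(S,r)$ as well. If $S$ contains no old agent, a single agent $x$ owns all available old objects. In either case, let $y$ be the owner of $z$, or $y=x$ if $z$ is unavailable. By Proposition \ref{prop:suff}(a), the rule is OSP-implementable.

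Suppose the formula is satisfiable, and take $r$ and the objects $b_i$ from Claim \ref{claim:sat}. Let the tokens rank their true literals first, so that they leave. Let the members of $E$ rank all old objects above $z$ and $a_0$. Put
\[
C=H\cup\{w\},\qquad T_i=\{b_i,z\}\ \text{ for }i\in H,\qquad T_w=\{b_i:i\in H\}.
\]
After the tokens leave, all available old objects are owned within $H$ for as long as a member of $H$ remains. Fix $i\in H$ and let $w$ rank $b_i$ first.
\begin{enumerate}[(i)]
\item Let every $j\in H$ rank $b_j$ first. Cycles within $H$ give each $j$ the object $b_j$. Cycles within $E$ then exhaust the old objects. So $i$ obtains $b_i$, and $w$ misses it.

\item Let every $j\in H\setminus\{i\}$ rank $z$ first and $b_i$ second. The $r_{b_i}$ agents secure at $b_i$ belong to $H\setminus\{i\}$. The first of them trades with $w$, and the others take the remaining copies of $b_i$. So $w$ obtains $b_i$, and $i$ misses whichever of $b_i$ and $z$ she ranks first.

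\item Let $i$ rank $z$ first, and let every other $j\in H$ rank $b_j$ first. Since $r_a>k$, these first choices exhaust no old object. Every cycle avoiding $i$ thus consists of members $j$ of $H$ receiving $b_j$. So $z$ is in the menu of $i$, and she obtains it.
\end{enumerate}
This is a contest. By Theorem \ref{thm:osp}, in each model the enlarged rule is OSP-implementable if and only if the formula is unsatisfiable. \qed

\begin{thebibliography}{99}
\bibitem[Abdulkadiro\u{g}lu and S\"onmez(1999)]{as99} A. Abdulkadiro\u{g}lu and T. S\"onmez. House allocation with existing tenants. \textit{Journal of Economic Theory}, 88, 1999.
\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{as03} A. Abdulkadiro\u{g}lu and T. S\"onmez. School choice: A mechanism design approach. \textit{American Economic Review}, 93, 2003.
\bibitem[Ashlagi and Gonczarowski(2018)]{ag} I. Ashlagi and Y. A. Gonczarowski. Stable matching mechanisms are not obviously strategy-proof. \textit{Journal of Economic Theory}, 177, 2018.
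\bibitem[Bade and Gonczarowski(2017)]{bg} S. Bade and Y. A. Gonczarowski. Gibbard--Satterthwaite success stories and obvious strategyproofness. \textit{Proceedings of EC}, 2017. arXiv:1610.04873.
\bibitem[Cook(1971)]{cook} S. A. Cook. The complexity of theorem-proving procedures. \textit{Proceedings of STOC}, 1971.
\bibitem[Ergin(2002)]{ergin} H. I. Ergin. Efficient resource allocation on the basis of priorities. \textit{Econometrica}, 70, 2002.
\bibitem[Golowich and Li(2022)]{gl} L. Golowich and S. Li. On the computational properties of obviously strategy-proof mechanisms. arXiv:2101.05149, version of October 2022.
\bibitem[Gonczarowski et~al.(2023)]{ght} Y. A. Gonczarowski, O. Heffetz, and C. Thomas. Strategyproofness-exposing mechanism descriptions. \textit{Proceedings of EC}, 2023.
\bibitem[Kesten(2006)]{kesten} O. Kesten. On two competing mechanisms for priority-based allocation problems. \textit{Journal of Economic Theory}, 127, 2006.
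\bibitem[Li(2017)]{li} S. Li. Obviously strategy-proof mechanisms. \textit{American Economic Review}, 107, 2017.
\bibitem[Mandal(2022)]{mandal} P. Mandal. Simple dominance of fixed priority top trading cycles. arXiv:2204.02154, 2022.
\bibitem[Mandal and Roy(2022a)]{mra} P. Mandal and S. Roy. Obviously strategy-proof implementation of assignment rules: A new characterization. \textit{International Economic Review}, 63, 2022.
\bibitem[Mandal and Roy(2022b)]{mrb} P. Mandal and S. Roy. On obviously strategy-proof implementation of fixed priority top trading cycles with outside options. \textit{Economics Letters}, 211, 2022.
\bibitem[Morrill(2015)]{morrill} T. Morrill. Two simple variations of top trading cycles. \textit{Economic Theory}, 60, 2015.
\bibitem[P\'apai(2000)]{papai} S. P\'apai. Strategyproof assignment by hierarchical exchange. \textit{Econometrica}, 68, 2000.
\bibitem[Pycia and Troyan(2023)]{pt} M. Pycia and P. Troyan. A theory of simplicity in games and mechanism design. \textit{Econometrica}, 91:1495--1526, 2023.
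\bibitem[Thomas(2020)]{thomas} C. Thomas. Classification of priorities such that deferred acceptance is obviously strategyproof. arXiv:2011.12367, 2020.
\bibitem[Troyan(2019)]{troyan} P. Troyan. Obviously strategy-proof implementation of top trading cycles. \textit{International Economic Review}, 60, 2019.
\end{thebibliography}

\end{document}
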